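# A Sharp Stability Theorem for the Regularization Proximal Point Algorithm under Graph Convergence of Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the algorithm $r_nA_n(z_{n+1})+z_{n+1}\ni t_nu+(1-t_n)z_n$, where the $A_n$ are $m$-accretive approximations of an $m$-accretive operator $A$ with zero set $S\neq\emptyset$. Let the space $E$ be uniformly smooth and of dimension at least two, and let $t_n\to0$, $\sum t_n=\infty$ and $\inf r_n>0$. We prove that $z_n$ converges strongly to the sunny nonexpansive retraction $p=Q_Su$ under two hypotheses. The first is that $A_n\to A$ in the graph sense, at no prescribed rate. The second is that, for some $b_n\in A_n(a_n)$, the errors $\rho_E(\|a_n-p\|)+r_n\|b_n\|$ have vanishing discounted sums, as happens when they are summable or $o(t_n)$. A rate of approximation is thus needed at one point only. In every such space the modulus of smoothness $\rho_E$ is optimal in this statement. In Hilbert spaces and in $L^q$, $1<q<\infty$, our condition characterizes the vanishing error levels that guarantee convergence for all such operators.

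**AMS Subject Classification:** 47H06; 47H09; 47J25; 46B20.

**Keywords:** Accretive operators, proximal point algorithm, regularization, graph convergence, modulus of smoothness.

## 1 Introduction

Let $A$ be an $m$-accretive operator in a real Banach space $E$, with resolvents $J^A_r=(I+rA)^{-1}$, and consider the problem

$$\text{find } x\in E \text{ with } 0\in A(x).$$

We assume that its solution set $S$ is nonempty. In a Hilbert space, the proximal point algorithm $x_{n+1}=J^A_{r_n}x_n$ converges weakly when $\inf r_n>0$ (Rockafellar [17]), but it need not converge strongly (Güler [7]). Regularized versions which converge strongly were given by Lehdili and Moudafi [11], Kamimura and Takahashi [8] and Xu [24]. Xu's version, with an anchor $u\in E$, is

$$r_nA(x_{n+1})+x_{n+1}\ni t_nu+(1-t_n)x_n,\quad n\ge0. \tag{1.1}$$

Tuyen [22] studied (1.1) in uniformly smooth spaces with a weakly sequentially continuous normalized duality mapping. He proved that $x_n\to Q_Su$, where $Q_S$ is the sunny nonexpansive retraction onto $S$. He assumed that

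$$\lim_{n\to\infty}t_n=0,\qquad \sum_{n=0}^\infty t_n=\infty,\qquad r:=\inf_n r_n>0, \tag{1.2}$$

and in addition either that $r_n\to\infty$ or that the parameters satisfy conditions of bounded variation. Aoyama and Toyoda [2] later showed, for the equivalent Halpern form of (1.1), that (1.2) suffices in uniformly convex spaces with a uniformly Gâteaux differentiable norm. Kohlenbach [9] gave a quantitative version of their theorem.

When $A$ is known only through $m$-accretive approximations $A_n$, the algorithm becomes

$$r_nA_n(z_{n+1})+z_{n+1}\ni t_nu+(1-t_n)z_n,\quad n\ge0. \tag{1.3}$$

The general form of Tuyen's result [22, Theorems 3.6 and 3.7] covers (1.3) when all the operators have the same domain and

$$\mathcal H(A_n(x),A(x))\le g(\|x\|)h_n\ \text{ for all } x\in\operatorname{dom}A,\qquad \sum_n r_nh_n<\infty. \tag{1.4}$$

Here $\mathcal H$ is the Hausdorff distance, and $g$ is bounded on bounded sets.

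Hypotheses of this uniform kind are customary. Tossings [21] measures perturbations of the proximal point algorithm by the uniform distance between resolvents on bounded sets. For Halpern's iteration, López, Martín-Márquez and Xu [13] require the corresponding distance between nonexpansive mappings to be summable or $o(t_n)$. Theorems on sequences of mappings, such as [3], avoid rates but assume an exact common fixed point. For errors that do not vanish, Le, Mordukhovich and Théra [10] obtain approximate solutions in Hilbert spaces under a continuity assumption on $A^{-1}$.

Closest in spirit to our approach is the work of Attouch, Cabot and Czarnecki [4] on nonautonomous flows in Hilbert spaces. They obtain weak ergodic convergence from an integrability condition on the Brézis–Haraux function at every point of the limit graph. For subdifferentials, under further assumptions, they need such a condition only at the minimizers.

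We show that (1.3) needs a rate of approximation only at the point $p=Q_Su$, and we determine that rate. We assume (1.2) and work in a class of spaces containing those of both [22] and [2]. Theorem 3.2 gives $z_n\to p$ whenever $A_n\to A$ in the graph sense and there are $b_n\in A_n(a_n)$ such that

$$\lim_{n\to\infty}\sum_{k=0}^{n}\big[\rho_E(\|a_k-p\|)+r_k\|b_k\|\big]\prod_{i=k+1}^{n}(1-t_i)=0. \tag{1.5}$$

The domains may vary, the resolvents need not converge uniformly on bounded sets, and the $A_n$ need not have zeros. Neither uniform convexity nor weak continuity of the duality mapping is used. Moreover, a displacement of the zero enters only through the modulus of smoothness $\rho_E$. In a Hilbert space, for instance, it need only be square summable.

Three converse results follow under the same standing assumptions. Theorem 3.4 characterizes the graph convergent sequences $\{A_n\}$ for which $z_n\to Q_Su$ for every anchor. Theorem 3.5 shows that $\rho_E$ is optimal in each space of the class. Theorem 3.6 shows that (1.5) is the exact condition on vanishing error levels, under a geometric assumption which holds in Hilbert spaces and in $L^q$, $1<q<\infty$.

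Several ingredients of the proof are known. We use the three-point identity of Chen and Teboulle [5], test the iterates against the curve $J^A_\lambda u$ as in [16, 18], and select indices in the spirit of Maingé [14]. In Hilbert spaces, the quadratic effect of an error in the point of evaluation is familiar from the hybrid extragradient method of Solodov and Svaiter [19]. We do not compare (1.3) with (1.1), since graph convergence gives no estimate for such a comparison. Instead we show that $\langle u-p,j(z_n-p)\rangle$ is almost constant on suitable long intervals of indices, and we bound its average there.

## 2 Preliminaries

Throughout, $E$ is a real Banach space of dimension at least two whose norm is uniformly Gâteaux differentiable. The normalized duality mapping $j$ is then single valued, and it is norm-to-weak\* uniformly continuous on bounded sets. In particular, for bounded sequences $\{x_n\}$ and $\{x_n'\}$,

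$$x_n-x_n'\to0,\ \ v_n\to v\quad\Longrightarrow\quad \langle v_n,j(x_n')\rangle-\langle v,j(x_n)\rangle\to0. \tag{2.1}$$

We identify an operator with its graph. An operator $A$ is *accretive* if $\langle \xi-\xi',j(x-x')\rangle\ge0$ for all $(x,\xi),(x',\xi')\in A$. It is *$m$-accretive* if, in addition, $I+\lambda A$ is onto for all $\lambda>0$. Its resolvents are then nonexpansive on $E$. If $T:E\to E$ is nonexpansive, then $I-T$ is $m$-accretive.

We write $A_n\xrightarrow{G}A$ (*graph convergence*) if each $(a,b)\in A$ is the norm limit of a sequence $(a_n,b_n)\in A_n$. For $m$-accretive operators this holds whenever $J_1^{A_n}\to J_1^A$ pointwise: take $a_n=J_1^{A_n}(a+b)$ and $b_n=a+b-a_n$.

We call $E$ *admissible* if, besides the assumptions above, it is reflexive and each of its nonempty bounded closed convex subsets has the fixed point property for nonexpansive mappings. Uniformly smooth spaces are admissible, and so are uniformly convex spaces with a uniformly Gâteaux differentiable norm. According to the recent preprint [15], the fixed point assumption follows from reflexivity. We do not use this.

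**Proposition 2.1** ([16, 20])**.** *Let $E$ be admissible and let $A$ be $m$-accretive with $S=A^{-1}(0)\ne\emptyset$. Then the strong limit $Q_Su=\lim_{\lambda\to\infty}J^A_\lambda u$ exists for every $u\in E$, and $Q_S$ is the sunny nonexpansive retraction of $E$ onto $S$.*

In a Hilbert space, $Q_S$ is the metric projection $P_S$.

The modulus of smoothness is

$$\rho_E(\tau)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|=\tau\}.$$

It is convex and nondecreasing, and $0\le\rho_E(\tau)\le\tau$. By a theorem of Figiel [6] (see also [12, Section 1.e]), there is a constant $L\ge1$ such that

$$\frac{\rho_E(\tau')}{\tau'^2}\le L\,\frac{\rho_E(\tau)}{\tau^2},\qquad 0<\tau\le\tau'. \tag{2.2}$$

Since $\rho_E(2)\ge1$, it follows that

$$\tau^2\le4L\rho_E(\tau),\qquad 0\le\tau\le2. \tag{2.3}$$

Put $\varphi(x)=\frac12\|x\|^2$ and

$$D(y,x)=\varphi(y)-\varphi(x)-\langle y-x,j(x)\rangle\ge0.$$

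Expanding the definition gives the three-point identity [5]

$$\varphi(x)+D(y,w)=\varphi(y)+D(x,w)-\langle y-x,j(w)\rangle. \tag{2.4}$$

The next lemma is a variant of an inequality of Alber [1]; see [22, Lemma 2.1].

**Lemma 2.2.** *If $x,e\in E$ and $\|e\|\le1$, then $D(x+e,x)\le6L(1+\|x\|)\rho_E(\|e\|)$.*

*Proof.* The case $e=0$ is trivial, and the case $x=0$ follows from (2.3). Otherwise let $\alpha_\pm=\|x\pm e\|-\|x\|$. Then

$$\begin{aligned}D(x+e,x)&\le D(x+e,x)+D(x-e,x)=\|x\|(\alpha_++\alpha_-)+\tfrac12(\alpha_+^2+\alpha_-^2)\\&\le2\|x\|^2\rho_E(\|e\|/\|x\|)+\|e\|^2.\end{aligned}$$

Put $R=1+\|x\|$. By (2.2) and convexity,

$$\|x\|^2\rho_E(\|e\|/\|x\|)\le LR^2\rho_E(\|e\|/R)\le LR\rho_E(\|e\|).$$

It remains to apply (2.3) to $\|e\|^2$. □

Without uniform convexity, $D(y_n,x_n)\to0$ need not imply $y_n-x_n\to0$. The following weaker conclusion will be enough.

**Lemma 2.3.** *If $\{x_n\}$ and $\{y_n\}$ are bounded and $D(y_n,x_n)\to0$, then $\langle v,j(x_n)-j(y_n)\rangle\to0$ for every $v\in E$.*

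*Proof.* For $s>0$ we have

$$\begin{aligned}0\le D(y_n+sv,x_n)&=D(y_n,x_n)+\varphi(y_n+sv)-\varphi(y_n)-s\langle v,j(x_n)\rangle\\&\le D(y_n,x_n)+s\langle v,j(y_n+sv)-j(x_n)\rangle.\end{aligned}$$

Hence

$$\limsup_n\,\langle v,j(x_n)-j(y_n)\rangle\le\sup_n\,\langle v,j(y_n+sv)-j(y_n)\rangle.$$

The right side tends to $0$ as $s\to0$. The same argument applies to $-v$. □

Let $\{t_n\}\subset(0,1)$ satisfy $\sum t_n=\infty$. To a sequence $\varepsilon_n\ge0$ we associate its *discounted sums*

$$\sigma_0=0,\qquad \sigma_{n+1}=(1-t_n)\sigma_n+\varepsilon_n=\sum_{k=0}^n\varepsilon_k\prod_{i=k+1}^n(1-t_i). \tag{2.5}$$

We call $\{\varepsilon_n\}$ *negligible* if $\sigma_n\to0$. Negligible sequences tend to zero, and they are preserved by sums and positive multiples. By Xu's lemma [23], summable sequences and sequences of order $o(t_n)$ are negligible.

**Lemma 2.4.** *Let $d_n\in\mathbb R$ and $\varepsilon_n\ge0$.*

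i) *If $\{\varepsilon_n\}$ is negligible and $d_{n+1}\le(1-t_n)d_n+\varepsilon_n$ for all large $n$, then $\limsup d_n\le0$. In particular, a nonnegative sequence which is eventually dominated by a negligible one is negligible.*

ii) *If $d_n\to0$ and $d_{n+1}\ge(1-t_n)d_n+\varepsilon_n$ for all large $n$, then $\{\varepsilon_n\}$ is negligible.*

*Proof.* In case i), $d_{n+1}-\sigma_{n+1}\le(1-t_n)(d_n-\sigma_n)$ for large $n$. Every tail of the product $\prod(1-t_n)$ is zero, so $\limsup(d_n-\sigma_n)\le0$. In case ii), the same argument gives $\limsup(\sigma_n-d_n)\le0$. □

## 3 Main results

In this section $\{t_n\}\subset(0,1)$ and $\{r_n\}\subset(0,\infty)$ are fixed sequences satisfying (1.2). For $m$-accretive operators $A_n$ and points $u,z_0\in E$, algorithm (1.3) reads

$$y_n=t_nu+(1-t_n)z_n,\qquad z_{n+1}=J^{A_n}_{r_n}y_n,\quad n\ge0. \tag{3.1}$$

We shall prove convergence under a condition more general than (1.5). It uses a one-sided inequality of Brézis–Haraux type (compare [4]) and allows the reference point to move.

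**Definition 3.1.** The sequence $\{A_n\}$ is *consistent at* $p\in E$ if there are points $q_n\to p$, points $a_n\in E$ and numbers $\eta_n\ge0$ such that

$$\langle r_n\xi+q_{n+1}-q_n,\,j(x-a_n)\rangle\ge-\eta_n(1+\|x-a_n\|)\quad\text{for all }(x,\xi)\in A_n, \tag{3.2}$$

and the sequence $\varepsilon_n=\rho_E(\|a_n-q_{n+1}\|)+\eta_n$ is negligible.

If $(a_n,b_n)\in A_n$, then accretivity gives (3.2) with

$$\eta_n=\|r_nb_n+q_{n+1}-q_n\|. \tag{3.3}$$

Taking $q_n=p$, we see that (1.5) implies consistency at $p$.

**Theorem 3.2.** *Let $E$ be admissible, for instance uniformly smooth, and assume (1.2). Let $A$ and $A_n$ be $m$-accretive operators with $S=A^{-1}(0)\ne\emptyset$. Let $u\in E$ and $p=Q_Su$. Suppose that*

i) *$A_n\xrightarrow{G}A$;*

ii) *$\{A_n\}$ is consistent at $p$. This holds, in particular, if $\{\rho_E(\|a_n-p\|)+r_n\|b_n\|\}$ is negligible for some $(a_n,b_n)\in A_n$.*

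*Then, for every $z_0\in E$, the sequence $\{z_n\}$ defined by (3.1) converges strongly to $p$.*

*Proof.* Take $q_n,a_n,\eta_n,\varepsilon_n$ as in Definition 3.1. Put $\xi_n=(y_n-z_{n+1})/r_n\in A_n(z_{n+1})$ and

$$X_n=z_n-q_n,\qquad Y_n=y_n-q_n,\qquad W_n=z_{n+1}-a_n,\qquad \Delta_n=D(Y_n,W_n).$$

Then

$$Y_n=(1-t_n)X_n+t_n(u-q_n),\qquad Y_n-X_{n+1}=r_n\xi_n+q_{n+1}-q_n.$$

Since $\varepsilon_n\to0$, (2.3) and the monotonicity of $\rho_E$ show that $X_{n+1}-W_n=a_n-q_{n+1}\to0$. From now on, $n$ is so large that $\|X_{n+1}-W_n\|\le1$. By (2.4), Lemma 2.2 and (3.2),

$$\begin{aligned}\varphi(X_{n+1})+\Delta_n&=\varphi(Y_n)+D(X_{n+1},W_n)-\langle Y_n-X_{n+1},j(W_n)\rangle\\&\le\varphi(Y_n)+6L(1+\|W_n\|)\varepsilon_n.\end{aligned} \tag{3.4}$$

*Step 1: $\{z_n\}$ is bounded.* Let $M=\max\{1,\sup_n\|u-q_n\|\}$. If $\|X_{n+1}\|\ge1$, then $1+\|W_n\|\le3\|X_{n+1}\|$. In this case (3.4) gives $\|X_{n+1}\|^2\le\|Y_n\|^2+36L\|X_{n+1}\|\varepsilon_n$, and hence

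$$\|X_{n+1}\|\le\|Y_n\|+36L\varepsilon_n\le(1-t_n)\|X_n\|+t_nM+36L\varepsilon_n.$$

Thus $d_n=(\|X_n\|-M)^+$ satisfies $d_{n+1}\le(1-t_n)d_n+36L\varepsilon_n$. This also holds if $\|X_{n+1}\|<1$, because then $d_{n+1}=0$. By Lemma 2.4, $\{z_n\}$ is bounded. Consequently

$$y_n-z_n\to0,\qquad Y_n-(z_n-p)\to0,\qquad W_n-(z_{n+1}-p)\to0. \tag{3.5}$$

*Step 2: a scalar recursion.* Put

$$g_n=\langle u-p,j(z_n-p)\rangle,\qquad\gamma_n=\langle u-q_n,j(Y_n)\rangle.$$

These sequences are bounded, and $\gamma_n-g_n\to0$ by (2.1) and (3.5). The inequality $D((1-t_n)X_n,Y_n)\ge0$ gives

$$\varphi(Y_n)\le(1-t_n)\varphi(X_n)+t_n\gamma_n.$$

Let $K=6L\sup_n(1+\|W_n\|)$, let $\sigma_n$ be given by (2.5), and put $s_n=\varphi(X_n)-K\sigma_n$. Then (3.4) yields

$$s_{n+1}+\Delta_n\le(1-t_n)s_n+t_n\gamma_n. \tag{3.6}$$

Set $\ell=\limsup s_n=\limsup\varphi(X_n)$. Since $q_n\to p$, it suffices to prove that $\ell=0$.

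*Step 3: if $n_k\to\infty$ and $s_{n_k+1}\to\ell$, then $\limsup_k\gamma_{n_k}\le0$.* Suppose not. After passing to a subsequence, we have $g_{n_k}\to\bar g>0$.

By (3.6), $s_{n+1}+\Delta_n\le s_n+o(1)$. Since $\Delta_n\ge0$ and $\ell=\limsup s_n$, induction on $i$ gives

$$s_{n_k-i}\to\ell,\qquad\Delta_{n_k-i}\to0\qquad(k\to\infty)$$

for each fixed $i\ge0$. By Lemma 2.3, $\langle u-p,j(W_n)-j(Y_n)\rangle\to0$ along $n=n_k-i$. In view of (2.1) and (3.5), this means that $g_{n_k-i+1}-g_{n_k-i}\to0$. Therefore

$$\lim_{k\to\infty}g_{n_k-i}=\bar g\quad\text{for every }i\ge0. \tag{3.7}$$

By Proposition 2.1 and the uniform continuity of $j$, we can fix $\lambda>0$ so large that $a=J^A_\lambda u$ satisfies

$$\sup_n|\langle u-a,j(z_n-a)\rangle-g_n|\le\bar g/4. \tag{3.8}$$

Put $b=(u-a)/\lambda\in A(a)$. By i), there are $(a_n',b_n')\in A_n$ converging to $(a,b)$. The accretivity of $A_n$, the convexity of $\varphi$ and (3.5) give

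$$\begin{aligned}r_n\langle b_n',j(z_{n+1}-a_n')\rangle&\le\langle y_n-z_{n+1},j(z_{n+1}-a_n')\rangle\\&\le\varphi(y_n-a_n')-\varphi(z_{n+1}-a_n')\\&=\varphi(z_n-a)-\varphi(z_{n+1}-a)+o(1).\end{aligned} \tag{3.9}$$

On the other hand, (2.1) and (3.8) give

$$\langle b_n',j(z_{n+1}-a_n')\rangle\ge\lambda^{-1}(g_{n+1}-\bar g/4)+o(1).$$

Fix an integer $m\ge1$. By (3.7), for large $k$ and $n_k-m\le n<n_k$, the last expression is at least $\bar g/(2\lambda)$. For these $n$, the left side of (3.9) is therefore at least $r\bar g/(2\lambda)$. Summing (3.9) over these $m$ indices and letting $k\to\infty$, we obtain

$$\frac{mr\bar g}{2\lambda}\le\sup_n\varphi(z_n-a).$$

The right side is finite and does not depend on $m$. This is a contradiction for large $m$.

*Step 4: conclusion.* Suppose that $\ell>0$. There is $\ell'\in(\ell/2,\ell)$ such that, for all large $n$,

$$s_{n+1}>\ell'\quad\Longrightarrow\quad\gamma_n\le\ell/2.$$

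Indeed, otherwise we could choose $n_k\to\infty$ with $s_{n_k+1}\to\ell$ and $\gamma_{n_k}>\ell/2$, contrary to Step 3. Now (3.6) gives

$$(s_{n+1}-\ell')^+\le(1-t_n)(s_n-\ell')^+$$

for all large $n$. By Lemma 2.4, $\limsup s_n\le\ell'<\ell$, which is impossible. Hence $\ell=0$. □

*Remark 3.3.* Assume (1.2) and (1.4). Then $h_n\to0$, and $d(b,A_n(a))\le g(\|a\|)h_n$ for each $(a,b)\in A$. This gives i), and it gives ii) with $a_n=p$. So Theorem 3.2 contains Theorems 3.1, 3.4, 3.6 and 3.7 of [22]. (For $E=\mathbb R$, the proof works with $\tau^2$ in place of $\rho_E(\tau)$.) Since $y_{n+1}=t_{n+1}u+(1-t_{n+1})J^{A_n}_{r_n}y_n$ and $y_n-z_n\to0$, it also contains the theorem of [2] for $m$-accretive operators.

Under graph convergence, consistency is necessary as well. One consequence is that stability need only be tested on anchors which are already solutions.

**Theorem 3.4.** *Let $E$ be admissible and assume (1.2). Let $A$ and $A_n$ be $m$-accretive, with $S=A^{-1}(0)\ne\emptyset$ and $A_n\xrightarrow{G}A$. The following are equivalent:*

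i) *the sequence (3.1) converges strongly to $Q_Su$ for all $u,z_0\in E$;*

ii) *for every $p$ in some dense subset of $S$, the sequence (3.1) with $u=z_0=p$ converges strongly to $p$;*

iii) *$\{A_n\}$ is consistent at every point of $S$.*

*Proof.* Clearly i) implies ii), and iii) implies i) by Theorem 3.2.

Assume ii), and write $z_n(p)$ for the sequence with $u=z_0=p$. Since resolvents are nonexpansive, $\|z_n(p)-z_n(p')\|\le\|p-p'\|$. Hence $z_n(p)\to p$ for every $p\in S$. For such a point $p$, take

$$q_n=z_n(p),\qquad a_n=q_{n+1},\qquad b_n=\frac{t_np+(1-t_n)q_n-q_{n+1}}{r_n}\in A_n(a_n).$$

By (3.3), Definition 3.1 is satisfied with $\varepsilon_n=t_n\|p-q_n\|=o(t_n)$. □

We turn to the sharpness of (1.5). The next result shows that $\rho_E$ is the right function in each admissible space, whatever parameters satisfying (1.2) are used.

**Theorem 3.5.** *Let $E$ be admissible and assume (1.2). Let $\psi:[0,\infty)\to[0,\infty)$ vanish exactly at $0$. The following are equivalent:*

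i) *$\rho_E(\tau)=O(\psi(\tau))$ as $\tau\to0$;*

ii) *the sequence (3.1) converges strongly to $Q_Su$ whenever $A$ and $A_n$ are $m$-accretive, $S=A^{-1}(0)\ne\emptyset$, $A_n\xrightarrow{G}A$, and there are $a_n\in A_n^{-1}(0)$ with $a_n\to Q_Su$ and $\sum_n\psi(\|a_n-Q_Su\|)<\infty$.*

*Proof.* By Theorem 3.2, i) implies ii). Suppose that i) fails. For $k\ge1$, choose $\tau_k\in(0,1/4]$ with $\tau_k\to0$ and $\rho_k:=\rho_E(\tau_k)\ge4^k\psi(\tau_k)$. Put $\kappa_k=2^{-k}$ and $m_k=\lceil2/(\kappa_k\rho_k)\rceil$. Then $m_k\le3/(\kappa_k\rho_k)$, so

$$\sum_k2m_k\psi(\tau_k)\le6\sum_k2^{-k}<\infty. \tag{3.10}$$

We take $A=0$ and $u=z_0=0$, so that $Q_Su=0$. The operators $A_n$ will be zero except on disjoint blocks of $2m_k$ consecutive indices.

*One block.* We omit the index $k$. Choose $w,e\in E$ with $\|w\|=1$, $\|e\|=\tau$ and $\|w+e\|+\|w-e\|-2\ge\rho$. The function

$$G(x)=\|x\|-\langle x,j(w)\rangle$$

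is nonnegative and sublinear. It satisfies $G(w)=0$ and $G(w+e)+G(w-e)\ge\rho$. Changing the sign of $e$ if necessary, we may assume that $G(w+e)\ge\rho/2$. In particular, $w$ and $e$ are linearly independent.

The operator $Bx=x-\|x\|w$ is $m$-accretive, because $x\mapsto\|x\|w$ is nonexpansive. Let $N$ be any index with $\sum_{n=N}^{N+2m-1}t_n\le1/2$. All large $N$ have this property. Put $\theta_n=(-1)^{n-N}$ and

$$A_n(x)=\frac{\kappa}{r_n}B(x+\theta_ne),\qquad N\le n<N+2m.$$

Then $a_n=-\theta_ne$ is a zero of $A_n$, and $\|a_n\|=\tau$.

Let $x_N=0$, and let $x_{N+1},\dots,x_{N+2m}$ be the iterates of (3.1) from this point, with $u=0$. Thus

$$x_{n+1}+\kappa B(x_{n+1}+\theta_ne)=(1-t_n)x_n. \tag{3.11}$$

We claim that at least one of them has norm at least $1/4$. Suppose not.

By (3.11), we can write $x_n=\alpha_nw+\beta_ne$, and

$$(1+\kappa)\theta_{n+1}\beta_{n+1}=\kappa-(1-t_n)\theta_n\beta_n.$$

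By induction, $0\le\theta_n\beta_n\le\kappa$. Hence $|\beta_n|\le1/2$ and $|\alpha_n|\le\|x_n\|+\tau/2\le1/2$.

Consider one of the $m$ indices of the block with $\theta_n=1$, and put $\beta=1+\beta_{n+1}$. Then $\beta\ge1/2\ge\alpha_{n+1}$, and sublinearity gives

$$\rho/4\le G(\beta w+\beta e)\le G(x_{n+1}+e)+G((\beta-\alpha_{n+1})w)=G(x_{n+1}+e).$$

Applying $j(w)$ to (3.11), we get, for every index of the block,

$$\langle x_{n+1},j(w)\rangle=(1-t_n)\langle x_n,j(w)\rangle+\kappa G(x_{n+1}+\theta_ne).$$

The product of the numbers $1-t_n$ over the block is at least $1/2$. Therefore

$$\|x_{N+2m}\|\ge\langle x_{N+2m},j(w)\rangle\ge m\kappa\rho/8\ge1/4.$$

This contradiction proves the claim.

*Placing the blocks.* Outside the blocks we set $A_n=0$ and $a_n=0$, so that $z_{n+1}=(1-t_n)z_n$. Since $\sum t_n=\infty$, we can start the $k$-th block at an index $N_k$, after the preceding block, so large that $\|z_{N_k}\|\le1/8$. By nonexpansiveness, $\|z_n-x_n\|\le1/8$ for $N_k\le n\le N_k+2m_k$. The claim now gives $\limsup\|z_n\|\ge1/8$.

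On the $k$-th block we have $\|A_n(x)\|\le2\kappa_k(\|x\|+1)/r$, so $A_n\xrightarrow{G}0$. Also $a_n\to0$, and $\sum\psi(\|a_n\|)<\infty$ by (3.10). Thus ii) fails. □

For example, ii) holds with $\psi(\tau)=\tau^2$ exactly when $E$ is 2-uniformly smooth.

We can say more when the order of $\rho_E$ is attained at one point and in one direction. Suppose that there are unit vectors $w,v$ and a constant $c>0$ such that

$$\|w\pm\tau v\|\ge1+c\rho_E(\tau),\qquad0\le\tau\le1. \tag{3.12}$$

Then (1.5) is exact for arbitrary vanishing error levels, however irregular they are.

**Theorem 3.6.** *Let $E$ be admissible and satisfy (3.12), and assume (1.2). Let $\delta_n\ge0$ and $h_n\ge0$ tend to zero. The following are equivalent:*

i) *$\{\rho_E(\delta_n)+r_nh_n\}$ is negligible;*

ii) *the sequence (3.1) converges strongly to $Q_Su$ for all $u,z_0\in E$ and all $m$-accretive operators $A,A_n$ with the following properties: $S=A^{-1}(0)\ne\emptyset$, $A_n\xrightarrow{G}A$, and for each $p\in S$ and each $n$ there is $(a,b)\in A_n$ with $\|a-p\|\le\delta_n$ and $\|b\|\le h_n$.*

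*Proof.* By Theorem 3.2, i) implies ii). Assume ii), and take $u=z_0=0$.

First let $A=0$ and $A_n(x)=-h_nw$ for all $x$. Then $z_{n+1}=(1-t_n)z_n+r_nh_nw$. Since $z_n\to0$ by ii), the sequence $\{r_nh_n\}$ is negligible.

To treat $\{\rho_E(\delta_n)\}$, we use operators whose zero sets are segments. For $e\in E$ and a unit vector $\omega$, put

$$N_{e,\omega}=\{(e+s\omega,\xi):\ |s|\le1,\ \xi\in E,\ (s'-s)\langle\xi,j(\omega)\rangle\le0\text{ for all }s'\in[-1,1]\}.$$

This operator is accretive, since $j((s-s')\omega)=(s-s')j(\omega)$. It is $m$-accretive: each of its resolvents sends $y\in E$ to $e+s\omega$, where $s$ is the point of $[-1,1]$ nearest to $\langle y-e,j(\omega)\rangle$. Its zero set is the segment $[e-\omega,e+\omega]$.

By (3.12), $w$ and $v$ are linearly independent and $\langle v,j(w)\rangle=0$. Let $A=N_{0,w}$ and $\tau_n=\min\{\delta_n,1\}/3$. We define $A_n$ and $z_n=\alpha_nw+\beta_nv$ recursively. Given $z_n$, choose $\theta_n\in\{-1,1\}$ with $\theta_n\beta_n\ge0$, and put

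$$\nu_n=\|w+\theta_n\tau_nv\|\in[1,2],\qquad\omega_n=\frac{w+\theta_n\tau_nv}{\nu_n},\qquad e_n=-\theta_n\tau_nv,\qquad A_n=N_{e_n,\omega_n}.$$

Then $z_{n+1}$ again lies in the span of $w$ and $v$.

We have $\|e_n\|=\tau_n$ and $\|\omega_n-w\|\le2\tau_n$. So, for $|s|\le1$, the zero $sw$ of $A$ is within $3\tau_n\le\delta_n$ of the zero $e_n+s\omega_n$ of $A_n$. The formula for the resolvents and (2.1) show that $J_1^{A_n}\to J_1^A$ pointwise. Thus ii) applies, and $z_n\to0$.

Let $\mu_n=\theta_n\langle v,j(\omega_n)\rangle$. Since $\langle w,j(\omega_n)\rangle+\tau_n\mu_n=\nu_n$, we have

$$\tau_n\mu_n\ge\nu_n-1\ge c\rho_E(\tau_n).$$

It follows that $\mu_n\ge0$ if $\tau_n>0$, while $\mu_n=0$ if $\tau_n=0$.

For large $n$, we have $|\alpha_n|\le1/2$ and $\|(1-t_n)z_n-e_n\|\le1$. For these $n$, the formula for the resolvent gives

$$\begin{aligned}\alpha_{n+1}&=\nu_n^{-1}\langle(1-t_n)z_n-e_n,j(\omega_n)\rangle\\&=(1-t_n)\alpha_n+\frac{\mu_n}{\nu_n}\Big[(1-t_n)|\beta_n|+\tau_n\big(1-(1-t_n)\alpha_n\big)\Big]\\&\ge(1-t_n)\alpha_n+\frac c4\rho_E(\tau_n).\end{aligned}$$

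Since $\alpha_n\to0$, Lemma 2.4 ii) shows that $\{\rho_E(\tau_n)\}$ is negligible. Finally, $\rho_E(\delta_n)\le9L\rho_E(\tau_n)$ for large $n$, by (2.2). □

*Remark 3.7.* Condition (3.12) holds whenever $\rho_E(\tau)=O(\tau^2)$, and so in Hilbert spaces and in $L^q$ for $2\le q<\infty$. To see this, take a Euclidean norm $|\cdot|$ on a two-dimensional subspace. Scale it so that $|\cdot|\le\|\cdot\|$, with equality at a unit vector $w$. Let $v$ be orthogonal to $w$ in this subspace, with $\|v\|=1$. Then, for $0\le\tau\le1$,

$$\|w\pm\tau v\|\ge(1+\tau^2|v|^2)^{1/2}\ge1+\tau^2|v|^2/3.$$

It also holds in $L^q$ for $1<q<2$. There $\rho_E(\tau)\le\tau^q/q$, while disjointly supported unit vectors satisfy

$$\|w\pm\tau v\|=(1+\tau^q)^{1/q}\ge1+(2^{1/q}-1)\tau^q,\qquad 0\le\tau\le1.$$

Thus in $L^q$ and $\ell^q$, $1<q<\infty$, the exact condition in Theorem 3.6 is

$$\lim_{n\to\infty}\sum_{k=0}^n\big(\delta_k^{\min\{q,2\}}+r_kh_k\big)\prod_{i=k+1}^n(1-t_i)=0.$$

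For example, let $t_n=1/(n+2)$, $h_n=0$ and $\delta_n=(n+1)^{-s}$ with $s>0$. Then convergence is guaranteed if and only if $s>1/\min\{q,2\}$.

We finish with two consequences in a Hilbert space $H$ of dimension at least two. Here $\rho_H(\tau)=\sqrt{1+\tau^2}-1$.

**Corollary 3.8.** *Let $t_n\to0$ and $\sum t_n=\infty$. Let $C,C_n\subset H$ be nonempty closed convex sets with $P_{C_n}x\to P_Cx$ for every $x\in H$. If $\{d(P_Cu,C_n)^2\}$ is negligible, then the sequence*

$$z_{n+1}=P_{C_n}(t_nu+(1-t_n)z_n)$$

*converges strongly to $P_Cu$. Conversely, if $0\le\delta_n\to0$ and $\{\delta_n^2\}$ is not negligible, then this conclusion fails for $u=z_0=0$ and some segments $C,C_n$ with $\mathcal H(C_n,C)\le\delta_n$.*

*Proof.* Apply Theorem 3.2 to the normal cone operators of $C$ and $C_n$, with $r_n=1$, $a_n=P_{C_n}P_Cu$ and $b_n=0$. For the converse, use the segments constructed in the proof of Theorem 3.6. In $H$, the resolvent of $N_{e,\omega}$ is the metric projection onto $[e-\omega,e+\omega]$. □

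**Corollary 3.9.** *Assume (1.2). Let $f:H\to\mathbb R$ be convex with a Lipschitz gradient, and suppose that $S=\operatorname{argmin}f\ne\emptyset$. Let $V_n$ be closed subspaces with $d(x,V_n)\to0$ for every $x\in H$. If $\{r_n\,d(P_Su,V_n)^2\}$ is negligible, then the sequence*

$$z_{n+1}=\operatorname*{argmin}_{x\in V_n}\Big\{f(x)+\frac1{2r_n}\|x-t_nu-(1-t_n)z_n\|^2\Big\}$$

*converges strongly to $P_Su$.*

*Proof.* Take $A=\nabla f$, and $A_n(x)=\nabla f(x)+V_n^\perp$ for $x\in V_n$. These operators are maximal monotone, and the iteration is (3.1). For each $a\in H$, the points $(P_{V_n}a,\nabla f(P_{V_n}a))\in A_n$ converge to $(a,\nabla f(a))$. Hence $A_n\xrightarrow{G}A$.

Let $q_n=p=P_Su$ and $a_n=P_{V_n}p$, and let $\Lambda$ be a Lipschitz constant of $\nabla f$. For $(x,\xi)\in A_n$,

$$\langle\xi,x-a_n\rangle\ge f(x)-f(a_n)\ge f(p)-f(a_n)\ge-\tfrac\Lambda2\,d(p,V_n)^2.$$

So (3.2) holds with $\eta_n=\frac\Lambda2r_n\,d(p,V_n)^2$. Also $\rho_H(\|a_n-p\|)\le r_n\,d(p,V_n)^2/(2r)$. Thus $\{A_n\}$ is consistent at $p$, and Theorem 3.2 applies. □

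*Remark 3.10.* In Corollary 3.9, let $H$ be infinite-dimensional and the $V_n$ finite-dimensional. Choose unit vectors $x_n\perp V_n$. The points $x_n+\nabla f(x_n)$ are bounded, and at the $n$-th of them $J_1^{A_n}$ and $J_1^A$ differ by at least $1$. So the resolvents do not converge uniformly on bounded sets, and stability criteria based on that convergence do not apply.
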